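\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmax}{\operatorname{argmax}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}

\begin{document}
\title{Why Any Amount of Output Regularization Mitigates Label Noise\\ in Networks that Memorize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Label smoothing and other output regularizers are used with a small coefficient, on networks that can memorize their noisy labels. Their robustness has been explained at the level of the population risk, by showing that the loss becomes symmetric when the coefficient tends to infinity. We prove that in a memorizing regime every positive coefficient is enough, and that symmetry is not the reason. We study ReLU networks with a linear head, trained to global optimality with weak weight decay, on inputs made of an arbitrary bounded signal and high-dimensional nuisance features. With any positive coefficient, the network fits the noisy labels and still attains the Bayes accuracy in the limit. This holds for every signal distribution, every number of classes $C$ and every uniform noise rate $\rho<1-1/C$. With coefficient zero and depth at least $12\ln C$, the limiting accuracy on \emph{every} balanced problem with deterministic clean labels is at most $(1+1/\rho)/C$. The symmetric mean absolute error collapses in exactly the same way as cross entropy.
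\end{abstract}

\section{Introduction}

Training sets often contain wrong labels, and large networks can fit all of them. What matters in practice is how much this damages the predictions on new inputs. One of the cheapest remedies is to add an output regularizer to the loss, such as label smoothing or an entropy penalty \cite{pereyra,lukasik}.

\paragraph{The Explanation by Symmetry:}
A loss is symmetric if its sum over the labels is constant. Uniform noise does not move the population minimizers of such a loss \cite{ghosh}. Shoham, Avidor and Israel \cite{shoham} proposed that output regularization works by making the loss nearly symmetric. They showed that the multi-category unhinged loss with a quadratic regularizer, and in particular the square loss, is robust on every scale-invariant model. They then showed, under nondegeneracy conditions, that other regularized losses inherit this robustness as the coefficient $\lambda$ tends to infinity.

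\paragraph{Small Coefficients and Memorization:}
This leaves out two features of practice. The coefficient is small. Also, the purpose of the regularizer is to limit the harm done by fitting wrong labels, which cannot be seen in a population risk. A sufficiently rich model fits the wrong labels whether or not the loss is regularized, so it is not clear why the regularizer should help at all.

Our main contribution is an answer to this question for networks that learn their features and memorize their sample, in a standard model of high-dimensional data. For every $\lambda>0$, uniform noise asymptotically multiplies the centered test logits by a positive constant, and the network is Bayes optimal (Theorem \ref{thm:main}). Letting $\lambda\to\infty$ extends this to weight decay that is too strong for memorization (Theorem \ref{thm:large}). For $\lambda=0$ and sufficient depth we compute the limiting accuracy, and it can be close to chance even for a symmetric loss (Theorem \ref{thm:zero}).

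For example, take any problem with $100$ balanced classes and deterministic clean labels, $20\%$ uniform noise, and depth at least $56$. The test accuracy tends to $4\%$ when $\lambda=0$, and to $100\%$ for every $\lambda>0$.

\section{Notations and Preliminaries}

Let $H=\{z\in\R^C\mid\sum_j z_j=0\}$, let $\Pi$ be the orthogonal projection onto $H$, and let $v_y=\Pi e_y$ be the centered one-hot vector of $y\in[C]$. We write $\pred(z)$ for an index of a largest entry of $z$, and $M\preceq M'$ if $M'-M$ is positive semidefinite. All limits are taken as the sample size $n$ tends to infinity.

\paragraph{Data:}
The signal $U$ lies in the unit ball of $\R^m$, and $Y,\bar Y\in[C]$ are the clean and noisy labels. Their joint law is arbitrary and does not depend on $n$. Let $\eta(u),\bar\eta(u)\in\R^C$ be the laws of $Y$ and $\bar Y$ given $U=u$. Uniform noise of rate $\rho<1-1/C$ replaces the label, with probability $\rho$, by a uniformly chosen different label. In that case
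\begin{equation}\label{eq:a}
\Pi\bar\eta=a\,\Pi\eta,\qquad a=1-\frac{\rho C}{C-1}>0 .
\end{equation}

The input is $X=(U,\xi)$, where the nuisance $\xi\in\R^d$ is independent of $(U,Y,\bar Y)$ and its law depends on $n$. We observe $n$ independent copies $(x_i,\bar y_i)$, with $x_i=(u_i,\xi_i)$. Let $\Xi$ be the matrix with columns $\xi_i$. We assume throughout that for some $\sigma=\sigma_n$ bounded away from zero,
\begin{equation}\label{eq:junk}
\kappa:=\frac{n}{\sigma^2}\to\infty,\qquad
\delta:=\|\sigma^{-2}\Xi^T\Xi-I\|_{\rm op}\xrightarrow{P}0,\qquad
\kappa\,\|\E\xi\xi^T\|_{\rm op}\to0 .
\end{equation}
The basic example is $\xi\sim\mathcal N(0,I_d/d)$ with $d/n\to\infty$ and $\sigma=1$.

\paragraph{Networks:}
Fix a depth $L\ge2$ and an integer $D\ge0$. Let
\[
f_\theta(x)=W_L\cdots W_2\,N(W_1x+b),\qquad
N=\relu\circ V_D\circ\cdots\circ\relu\circ V_1\circ\relu .
\]
We call $N$ the backbone and $W_L\cdots W_2$ the head. All weights are trained. The backbone is spectrally constrained, $\|V_j\|_{\rm op}\le1$, and weight decay acts on $\|\theta\|^2:=\|b\|^2+\sum_l\|W_l\|_F^2$. The case $D=0$, $L=2$ is the usual two-layer ReLU network with the usual weight decay.

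All hidden widths tend to infinity, possibly very slowly. For $D=0$ there is no other restriction on them. For $D\ge1$ we assume that there are $o(n/\log n)$ weights apart from the columns of $W_1$ that multiply $\xi$. We write $s\theta$ for the result of multiplying $b,W_1,\dots,W_L$ by $s>0$, so that $f_{s\theta}=s^Lf_\theta$.

Given a loss $l$ and $\tau=\tau_n>0$, the trained network $\hat\theta$ is any global minimizer of
\begin{equation}\label{eq:obj}
\frac1n\sum_{i=1}^n l(f_\theta(x_i),\bar y_i)+\tau\|\theta\|^2 .
\end{equation}
The clean test accuracy is $\Acc(\theta)=\Pr(\pred f_\theta(X)=Y)$. The Bayes accuracy is $\Acc^\star=\E\max_j\eta_j(U)$.

\paragraph{Losses:}
With $p=\softmax(z)$, we consider
\begin{equation}\label{eq:loss}
l_\lambda(z,y)=\ell(p_y)+\lambda h(p).
\end{equation}
The regularizer is label smoothing, $h(p)=-\frac1C\sum_j\ln p_j$, or the entropy penalty, $h(p)=\sum_jp_j\ln p_j$. The base loss $\ell$ is convex and twice continuously differentiable on $(0,1]$, and for some $b_1,b_2>0$,
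\begin{equation}\label{eq:tails}
b_1(1-q)\le\ell(q)\le b_2\ln(1/q).
\end{equation}
This covers cross entropy, the mean absolute error $2(1-q)$ \cite{ghosh}, generalized cross entropy \cite{gce} and symmetric cross entropy \cite{sce}. The mean absolute error is a symmetric loss.

\section{Related Work}

\paragraph{Robust Losses:}
The robustness of symmetric losses and of the square loss is studied in \cite{manwani,rooyen,ghosh,shoham}. These results compare the minimizers of two population risks. Long and Servedio \cite{long} point out that this kind of robustness need not give an accurate classifier. Our statements concern the accuracy of a network that fits its sample.

\paragraph{Output Regularization:}
Lukasik et al.\ \cite{lukasik} demonstrated the benefit of label smoothing under noise and related it to shrinkage. Beck, Bar-Sinai and Levi \cite{beck} emphasize that a logit penalty replaces margin maximization by attraction to finite targets, and derive consequences for linear classifiers. We start from the same observation.

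\paragraph{Benign Overfitting:}
Our data model is a version of those of Zhou, Sutherland and Srebro \cite{zhou} and Shamir \cite{shamir}. The latter is the closest work to ours. It shows that, for scalar linear predictors, minimum-norm interpolation and margin maximization asymptotically minimize weighted square and squared hinge losses on the signal. We take from these works the idea that nuisance coordinates act as slack variables.

For neural networks, benign overfitting is known for special targets, such as two clusters \cite{frei} or a constant \cite{kornowski}, and for general regression functions in the kernel regime \cite{park}. For multiclass linear models there are conditions under which interpolation and margin maximization coincide \cite{wang}. We allow an arbitrary target outside the kernel regime, and the two turn out to behave very differently.

\paragraph{Low-Rank Bias:}
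Weight decay on a product of matrices induces a Schatten quasi-norm \cite{shang}. Depth is known to favor low-rank class representations \cite{sukenik,garrod}, and Jacot \cite{jacot} notes that a rank-one network classifies along a line. Garrod, Keating and Thrampoulidis \cite{codes} suggest that low-rank solutions may generalize worse. Theorem \ref{thm:zero} identifies such a solution exactly and computes its test accuracy under label noise.

\section{The Cost of Memorization}

We split the output on a training example into a \emph{signal part} and a \emph{residual}:
\begin{equation}\label{eq:res}
\phi_\theta(u)=\Pi f_\theta(u,0),\qquad r_i=\Pi f_\theta(x_i)-\phi_\theta(u_i).
\end{equation}
The signal part will determine the prediction on a fresh input. The residuals are what the network memorizes. For any $r_1,\dots,r_n\in H$ and any $M\succeq0$, put
\[
\hat M(r)=\frac1n\sum_i r_ir_i^T,\qquad \Phi(M)=\tr M^{1/L}.
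\]
The function $\Phi$ is continuous and has bounded sublevel sets. It is also \emph{strictly monotone}: if $M\preceq M'$ and $M\ne M'$, then $\Phi(M)<\Phi(M')$. Indeed, no ordered eigenvalue decreases and the trace increases.

The following lemma shows that $\Phi$ is the price of memorization.

\begin{lem}\label{lem:cost}
Assume $\delta<1$.

(a) For every $\theta$, the residuals \eqref{eq:res} satisfy
$\|\theta\|^2\ge L\big(\frac{\kappa}{1+\delta}\big)^{1/L}\Phi(\hat M(r))$.

(b) Fix $B>0$ and a one-hidden-layer ReLU network $\psi:\R^m\to H$. There is a constant $K$ such that, for large $n$ and any $r_i\in H$ with $\|r_i\|\le B$, some $\theta$ satisfies $f_\theta(x_i)=\psi(u_i)+r_i$ for all $i$ and
$\|\theta\|^2\le L\big(\frac{\kappa}{1-\delta}\big)^{1/L}\Phi(\hat M(r))+K$.
\end{lem}

\begin{proof}
(a) Let $S$ be the block of $W_1$ that multiplies $\xi$. Let $\Delta$ have columns $N(W_1x_i+b)-N(W_1(u_i,0)+b)$. Since $N$ is $1$-Lipschitz,
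\[
\|\Delta\|_F^2\le\|S\Xi\|_F^2\le\sigma^2(1+\delta)\|S\|_F^2 .
\]
Consider the $L$ matrices $\Pi W_L,W_{L-1},\dots,W_2,\Delta/(\sigma\sqrt{1+\delta})$. Their squared Frobenius norms sum to at most $\|\theta\|^2$. The squared singular values of their product are the eigenvalues of $\frac{\kappa}{1+\delta}\hat M(r)$. Now apply the standard inequality \cite{shang}
\[
\sum_j s_j(P_L\cdots P_1)^{2/L}\le\frac1L\sum_l\|P_l\|_F^2 ,
\]
where $s_j$ denotes the $j$-th singular value.

(b) Let $a_1,\dots,a_{C-1}$ be an orthonormal eigenbasis of $\hat M(r)$ in $H$, with eigenvalues $\mu_j$. Let $w_j$ be the minimum-norm solution of $\langle w_j,\xi_i\rangle=\langle a_j,r_i\rangle$, $i\in[n]$. Then $\|w_j\|^2\le\kappa\mu_j/(1-\delta)$, and
\[
\sum_j a_j\relu(\langle w_j,\xi_i\rangle+B)=r_i+B\sum_ja_j .
\]
Take the $V_j$ to be rectangular identity matrices, and connect each of these units to the output by its own chain of single units. After balancing its $L$ factors, the $j$-th chain costs
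\[
L(\|w_j\|^2+B^2)^{1/L}\le L\|w_j\|^{2/L}+LB^{2/L}.
\]
A fixed number of further chains computes $\psi(u)-B\sum_ja_j$ at bounded cost.
\end{proof}

A fixed signal part thus has bounded cost, while residuals cost order $\kappa^{1/L}$. We therefore expect the network to memorize when $\tau\kappa^{1/L}\to0$, and to choose the signal part that minimizes $\Phi(\hat M(r))$. This criterion is not a sum over the examples. It rewards residuals that lie in a few common directions.

\section{Robustness at Every Positive Coefficient}

The property of output regularization that matters is the following one.

\begin{defn}
A continuous loss $l$ is \emph{pinned at} $t>0$ if, for every $y$, the point $tv_y$ minimizes $l(\cdot,y)$ and
\[
\inf\{l(z,y)\mid\|\Pi z-tv_y\|\ge\epsilon\}>l(tv_y,y)\qquad\text{for all }\epsilon>0 .
\]
\end{defn}

The square loss $\|z-v_y\|^2$ is pinned at $1$. So is every regularized loss, at its own scale:

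\begin{lem}\label{lem:pinned}
For every $\lambda>0$, the loss $l_\lambda$ is pinned at some $t_\lambda>0$.
\end{lem}

Suppose the training outputs are held at $v_{\bar Y}$. For a signal part $\phi$, the residuals then have second moment
\begin{equation}\label{eq:pyth}
\E(v_{\bar Y}-\phi)(v_{\bar Y}-\phi)^T=M^\star+\E(\phi-\Pi\bar\eta)(\phi-\Pi\bar\eta)^T,
\end{equation}
where $M^\star=\E(v_{\bar Y}-\Pi\bar\eta)(v_{\bar Y}-\Pi\bar\eta)^T$. The choice $\phi=\Pi\bar\eta$ is best in all directions at once, so a preference for low rank cannot move it. Our main theorem makes this precise.

\begin{thm}\label{thm:main}
Let $l$ be pinned at $t$, and let $\tau\kappa^{1/L}\to0$. For every law of $(U,Y,\bar Y)$,
\[
\frac1n\#\{i\mid\pred f_{\hat\theta}(x_i)\ne\bar y_i\}\xrightarrow{P}0
\qquad\text{and}\qquad
\Pi f_{\hat\theta}(X)-t\,\Pi\bar\eta(U)\xrightarrow{P}0 ,
\]
where $X=(U,\xi)$ is a fresh input.
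\end{thm}

We obtain the robustness studied in \cite{shoham} at a fixed coefficient, together with optimal accuracy.

\begin{cor}\label{cor:bayes}
Train with $l_\lambda$ for any $\lambda>0$, with $\tau\kappa^{1/L}\to0$, under uniform noise of any rate $\rho<1-1/C$. Then $\Acc(\hat\theta)\xrightarrow{P}\Acc^\star$. If $\hat\theta_0$ is trained in the same way on clean labels, then
\[
\Pi f_{\hat\theta}(X)-a\,\Pi f_{\hat\theta_0}(X)\xrightarrow{P}0 .
\]
The statement on accuracy also holds for any class- or instance-dependent noise with $\argmax\bar\eta(U)\subseteq\argmax\eta(U)$ almost surely.
\end{cor}

\begin{proof}
By Lemma \ref{lem:pinned} and Theorem \ref{thm:main}, the prediction lies in $\argmax\bar\eta(U)$ with probability tending to one. The claims follow from this, the theorem and \eqref{eq:a}.
\end{proof}

A large coefficient has a different role. It removes the need to make the weight decay small relative to $\kappa^{-1/L}$. In the next theorem the network may memorize all, part or none of the noise.

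\begin{thm}\label{thm:large}
Train with $l_\lambda$, where $\lambda=\lambda_n\to\infty$ and $\tau\lambda^{1-2/L}\to0$. For every law of $(U,Y,\bar Y)$,
\[
t_\lambda^{-1}\Pi f_{\hat\theta}(X)-\Pi\bar\eta(U)\xrightarrow{P}0 .
\]
In particular, $\Acc(\hat\theta)\xrightarrow{P}\Acc^\star$ under uniform noise.
\end{thm}

\section{Softmax Losses without Output Regularization}

We now set $\lambda=0$. Assume that $Y$ is a function of $U$, that it is uniform on $[C]$, and that the noise is uniform. On class $y$ the noisy label has law $\pi^y=ae_y+\frac{1-a}{C}\mathbf 1$.

After normalization, the loss only asks the output for label $k$ to lie in
\[
\calP_k=\{z\in H\mid z_k-z_j\ge1\text{ for all }j\ne k\}.
\]
Call a family $r=(r^y_k)_{y,k\in[C]}$ in $H$ \emph{feasible} if for every $y$ there is $z^y\in H$ with $z^y+r^y_k\in\calP_k$ for all $k$. Here $z^y$ stands for the test output on class $y$. Put
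\[
M(r)=\frac1C\sum_{y,k}\pi^y_k\,r^y_k(r^y_k)^T .
\]

This freedom allows residuals of rank one. Let $c\in H$ have the entries $j-\frac{C+1}2$, $j\in[C]$, in any order. The corresponding \emph{line code} is
\begin{equation}\label{eq:line}
r^y_k=2(c_k-ac_y)\,c,\qquad z^y=\Pi\big(-(c_j-ac_y)^2\big)_{j\in[C]} .
\end{equation}
It is feasible, since $z^y+r^y_k=\Pi(-(c_j-c_k)^2)_j\in\calP_k$. Its matrix $M(r)$ has rank at most one and trace
\[
\Lambda=4(1-a^2)\|c\|^4/C .
\]

\begin{lem}\label{lem:line}
Let $0<a<1$ and $L\ge12\ln C$. Every feasible family with $\Phi(M(r))\le\Lambda^{1/L}$ is a line code. For a line code, the vectors $z^y$ in \eqref{eq:line} are the only ones that satisfy the constraints.
\end{lem}

A line code treats classification as regression on the position of the class. Noise pulls the regression toward the center. On class $y$ the network predicts the class whose position is closest to $ac_y$, so only the central classes survive. Let
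\[
k_-=\#\{y\mid(1-a)|c_y|<\tfrac12\},\qquad k_+=\#\{y\mid(1-a)|c_y|\le\tfrac12\}.
\]
These numbers do not depend on the order. They are equal for all but finitely many $\rho$, and $k_+\le1+1/\rho$ because $1-a\ge\rho$.

\begin{thm}\label{thm:zero}
Train with $l_0$, for any base loss as in \eqref{eq:tails}. Let $L\ge12\ln C$ and $\tau\kappa^{1/L}\to0$. Let $(U,Y)$ have any law in which $Y$ is a function of $U$ and is uniform on $[C]$.

(a) On clean labels, $\Acc(\hat\theta)\xrightarrow{P}1$.

(b) Under uniform noise of rate $\rho>0$, for every $\epsilon>0$, with probability tending to one,
\[
\frac{k_-}{C}-\epsilon\le\Acc(\hat\theta)\le\frac{k_+}{C}+\epsilon\le\frac{1+1/\rho}{C}+\epsilon .
\]
\end{thm}

Theorem \ref{thm:zero} and Corollary \ref{cor:bayes} apply to the same data, architecture and weight decay. They differ only in whether $\lambda$ is zero. If $C$ is odd and $a<1/2$, the unregularized accuracy tends to exactly $1/C$.

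\section{Conclusion}

In the memorizing regime studied here, output regularization mitigates label noise because it fixes the training outputs. The test output then becomes a conditional mean, which uniform noise only rescales. Any positive coefficient has this effect. Symmetry of the loss does not have it, as the mean absolute error shows.

The results are asymptotic, rely on the nuisance model \eqref{eq:junk}, and concern global minimizers rather than a training algorithm. Lemma \ref{lem:cost} uses the linear head and the spectral constraint, and we make no claim for deep ReLU networks without them. Theorems \ref{thm:main} and \ref{thm:large} hold for every $L\ge2$, while the collapse in Theorem \ref{thm:zero} is proved only for $L\ge12\ln C$.

\appendix
\section{Proofs}

The first lemma says that, at the relevant norm, the nuisance does not affect a fresh input and the signal part cannot overfit.

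\begin{lem}\label{lem:ulln}
Fix $K$ and let $\Theta_n=\{\theta\mid\|\theta\|^2\le K\kappa^{1/L}\}$.

(a) $\sup_{\theta\in\Theta_n}\E\|\Pi f_\theta(X)-\phi_\theta(U)\|^2\to0$.

(b) If $F(u,y,z)$ is bounded, measurable and uniformly Lipschitz in $z$, then
\[
\sup_{\theta\in\Theta_n}\Big|\frac1n\sum_iF(u_i,\bar y_i,\phi_\theta(u_i))-\E F(U,\bar Y,\phi_\theta(U))\Big|\xrightarrow{P}0 .
\]
\end{lem}

\begin{proof}
By the arithmetic--geometric mean inequality, the product of the Frobenius norms of $(W_1,b),W_2,\dots,W_L$ is at most $(\|\theta\|^2/L)^{L/2}=O(\sqrt\kappa)$. Since $N$ is $1$-Lipschitz, the expectation in (a) is $O(\kappa\|\E\xi\xi^T\|_{\rm op})$. This tends to zero by \eqref{eq:junk}.

For (b), let $\mathcal N_n(\epsilon)$ be the largest $\epsilon$-covering number of $\{\phi_\theta\mid\theta\in\Theta_n\}$ in $L^2$ of a probability measure on the ball. By symmetrization and the maximal inequality for finite classes, the expected supremum is $O(\epsilon+\sqrt{\ln(2\mathcal N_n(\epsilon))/n})$. It suffices to show that $\ln\mathcal N_n(\epsilon)=o(n)$ for each fixed $\epsilon$. Note that $\kappa=O(n)$.

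Let $D=0$. Each coordinate of $\phi_\theta$ lies in $O(\sqrt n)$ times the convex hull of the functions $\pm\relu\langle w,(u,1)\rangle$ with $\|w\|=1$. These functions are uniformly bounded and have covering numbers $O(\epsilon^{-V})$, with $V=m+1$. The convex hull of such a class has logarithmic covering numbers $O(\epsilon^{-2V/(V+2)})$, uniformly in the measure \cite[Theorem 2.6.9]{vdv}. Thus $\ln\mathcal N_n(\epsilon)=O(n^{V/(V+2)})=o(n)$.

Let $D\ge1$. Then $\phi_\theta$ depends on $o(n/\log n)$ parameters. Their sizes, and the Lipschitz constant of $\theta\mapsto\phi_\theta$ in the supremum norm, are polynomial in $n$. A net of the parameter set gives $\ln\mathcal N_n(\epsilon)=o(n)$.
\end{proof}

\paragraph{Fixing the Sample:}
A sequence converges in probability if every subsequence has a further subsequence that converges almost surely. Each proof below uses only countably many limits in probability:
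\begin{itemize}
\item $\delta\to0$;
\item Lemma \ref{lem:ulln}(b), for integer $K$ and countably many fixed $F$;
\item the law of large numbers, for countably many fixed bounded functions.
\end{itemize}
Put the samples for all $n$ on one probability space. Starting from any subsequence, pass to one along which all these limits hold almost surely, and fix such an outcome. From now on the sample is deterministic, and probabilities refer to a fresh example. The arguments apply to every remaining subsequence, so we may pass to further subsequences freely.

\begin{lem}\label{lem:upper}
Let $z,R_1,\dots,R_C$ be bounded measurable maps from the unit ball to $H$, and let $M=\E R_{\bar Y}(U)R_{\bar Y}(U)^T$. There are networks $\theta^\circ$ with $f_{\theta^\circ}(x_i)=z(u_i)+R_{\bar y_i}(u_i)$ for all $i$ and
\[
\|\theta^\circ\|^2\le L\kappa^{1/L}(\Phi(M)+o(1)).
\]
\end{lem}

\begin{proof}
By universal approximation \cite{leshno}, there are one-hidden-layer networks $\psi_j$ with values in $H$ and $\E\|\psi_j(U)-z(U)\|^2\to0$. For fixed $j$, apply Lemma \ref{lem:cost}(b) to the bounded vectors $r_i=z(u_i)+R_{\bar y_i}(u_i)-\psi_j(u_i)$. By the law of large numbers, $\hat M(r)$ tends to a matrix $M_j$, and $M_j\to M$ as $j\to\infty$. The additive constant in that lemma is $o(\kappa^{1/L})$. Now let $j$ grow sufficiently slowly with $n$.
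\end{proof}

\begin{lem}\label{lem:limit}
Either let $\calT_k=\{v_k\}$ for all $k$, or let $\calT_k=\calP_k$ for all $k$ and assume that the entries of $\bar\eta$ are bounded away from zero. Let $\|\theta_n\|^2=O(\kappa^{1/L})$. Suppose that vectors $r_i\in H$, depending on $n$, satisfy
\[
\phi_{\theta_n}(u_i)+r_i\in\calT_{\bar y_i}\quad\text{for all but }o(n)\text{ indices,}
\]
and that $\hat M(r)$ is bounded. Then, along a subsequence, $\hat M(r)$ tends to some $M$, and $(\bar\eta(U),\Pi f_{\theta_n}(X))$ converges in law to a pair $(Q,Z)$. Moreover, there are functions $R_1,\dots,R_C$ of $(Q,Z)$ such that
\[
Z+R_k\in\calT_k\ \text{ almost surely on }\{Q_k>0\},\qquad
\E\sum_kQ_kR_kR_k^T\preceq M .
\]
\end{lem}

\begin{proof}
Write $\phi_n=\phi_{\theta_n}$, and pass to a subsequence with $\hat M(r)\to M$. For every integer $B$, Lemma \ref{lem:ulln}(b) gives
\[
\limsup_n\E\min\{\dist(\phi_n(U),\calT_{\bar Y}),B\}^2\le\tr M .
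\]
In the first case, $\dist(z,\calT_k)\ge\|z\|-1$ for all $k$. In the second case, if $z_k$ is the smallest entry of $z\in H$, then
\[
\dist(z,\calP_k)\ge(\max_jz_j-z_k)/\sqrt2\ge\|z\|/\sqrt{2C},
\]
and label $k$ has conditional probability bounded below. In both cases,
\[
\limsup_n\Pr\big(\|\phi_n(U)\|\ge\sqrt{2C}B+1\big)=O(B^{-2}).
\]
The laws of $(\bar\eta(U),\phi_n(U),\bar Y)$ are therefore tight. Let $(Q,Z,Y')$ be a subsequential limit. For bounded continuous $G$,
\[
\E\big[(1_{\bar Y=k}-\bar\eta_k(U))\,G(\bar\eta(U),\phi_n(U))\big]=0 .
\]
Passing to the limit shows that $Y'$ has conditional law $Q$ given $(Q,Z)$.

Apply Lemma \ref{lem:ulln}(b) to a countable dense family of compactly supported Lipschitz functions of $(\bar\eta(u),z,y)$. It follows that the empirical laws of $(\bar\eta(u_i),\phi_n(u_i),\bar y_i)$ have the same limit. The empirical laws of the $r_i$ are tight. Along a further subsequence, the empirical laws of all four variables thus converge to the law of some $(Q,Z,Y',R)$.

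The sets $\calT_k$ are closed, so $Z+R\in\calT_{Y'}$ almost surely. Lower semicontinuity of the integral of $\langle w,R\rangle^2$, for each $w$, gives $\E RR^T\preceq M$. Put $R_k=\E[R\mid Q,Z,Y'=k]$ on $\{Q_k>0\}$, and $R_k=0$ elsewhere. Convexity of $\calT_k$ and Jensen's inequality give the two required properties. Finally, Lemma \ref{lem:ulln}(a) lets us replace $\phi_n(U)$ by $\Pi f_{\theta_n}(X)$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:pinned}}
\begin{proof}
Extend $F(p)=\ell(p_y)+\lambda h(p)$ to the closed simplex by taking limits, allowing the value $+\infty$. It is lower semicontinuous, and strictly convex where it is finite. So it has a unique minimizer. By compactness, its infimum outside any neighborhood of the minimizer is strictly larger than the minimum.

The minimizer is interior. Indeed, on the boundary $h$ is either infinite or has derivative $-\infty$ toward the center, while a one-sided derivative of the convex first term cannot be $+\infty$.

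By uniqueness, the entries $p_j$ with $j\ne y$ are equal at the minimizer. It is therefore $\softmax(tv_y)$ for some $t\in\R$. On the segment of such vectors, parametrized by $p_y$, the derivative of $F$ at the uniform vector is $\ell'(1/C)$. By convexity and \eqref{eq:tails}, $\ell'(1/C)\le-b_1<0$. Hence $t>0$. The lemma follows because $\softmax$ is a homeomorphism from $H$ onto the open simplex, and $l_\lambda(z,y)=l_\lambda(\Pi z,y)$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
Apply Lemma \ref{lem:upper} with $z=\Pi\bar\eta$ and $R_k=v_k-\Pi\bar\eta$. It gives $\theta^\circ$ with $f_{\theta^\circ}(x_i)=v_{\bar y_i}$ and $\|\theta^\circ\|^2\le L\kappa^{1/L}(\Phi(M^\star)+o(1))$. Put $\theta=t^{-1/L}\hat\theta$. Comparing $\hat\theta$ with $t^{1/L}\theta^\circ$ in \eqref{eq:obj} gives
\[
\frac1n\sum_i\big[l(tf_\theta(x_i),\bar y_i)-l(tv_{\bar y_i},\bar y_i)\big]+\tau t^{2/L}\|\theta\|^2\le\tau t^{2/L}\|\theta^\circ\|^2\to0 .
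\]
Each bracket is nonnegative, so $\|\theta\|\le\|\theta^\circ\|$. Since $l$ is pinned, there is $\epsilon_n\to0$ such that $\|\Pi f_\theta(x_i)-v_{\bar y_i}\|\le\epsilon_n$ for all but $o(n)$ indices. Call these indices good. This proves the claim on the training error.

By Lemma \ref{lem:cost}(a), the residuals $r_i$ of $\theta$ satisfy $\Phi(\hat M(r))\le\Phi(M^\star)+o(1)$. Let $r'_i=v_{\bar y_i}-\phi_\theta(u_i)$ for good $i$, and $r'_i=0$ otherwise. Setting residuals to zero can only decrease $\hat M$, and moving the others by at most $\epsilon_n$ changes it by $o(1)$. Hence $\Phi(\hat M(r'))\le\Phi(M^\star)+o(1)$.

Apply Lemma \ref{lem:limit} to $r'$, with $\calT_k=\{v_k\}$. Then $\Phi(M)\le\Phi(M^\star)$, and $R_k=v_k-Z$ on $\{Q_k>0\}$. Since $\sum_kQ_kv_k=\Pi Q$ and $Q$ has the law of $\bar\eta(U)$, we obtain as in \eqref{eq:pyth} that
\begin{equation}\label{eq:final}
M\succeq M^\star+\E(Z-\Pi Q)(Z-\Pi Q)^T .
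\end{equation}
Strict monotonicity of $\Phi$ forces $Z=\Pi Q$ almost surely. Thus $\Pi f_\theta(X)-\Pi\bar\eta(U)$ tends to zero in law, and hence in probability.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:large}}
\begin{proof}
\emph{Rescaling.} We use the quadratic approximation of \cite{shoham}. On $H$, both choices of $h\circ\softmax$ have gradient $0$ and Hessian $I/C$ at the origin. At the minimizer of $l_\lambda$, the function $h$ exceeds its minimum by at most $\ell(1/C)/\lambda$. Hence $t=t_\lambda\to0$. Stationarity at $tv_y$ then gives $\lambda t\to-\ell'(1/C)>0$. Define
\[
\tilde l(z,y)=\frac{2C}{\lambda t^2}\big[l_\lambda(tz,y)-l_\lambda(tv_y,y)\big],\qquad
\tilde\tau=\frac{2C\tau t^{2/L}}{\lambda t^2}.
\]
By assumption $\tilde\tau\to0$. The network $\theta=t^{-1/L}\hat\theta$ minimizes $\frac1n\sum_i\tilde l(f_\theta(x_i),\bar y_i)+\tilde\tau\|\theta\|^2$. Call the minimum $J$.

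The Hessian of $\tilde l$ on $H$ tends to $2I$ uniformly on bounded sets. So there is $B_n\to\infty$ such that
\begin{equation}\label{eq:quad}
\tilde l(z,y)=(1+o(1))\|\Pi z-v_y\|^2\quad\text{uniformly for }\|\Pi z-v_y\|\le B_n .
\end{equation}
The sublevel sets of $\tilde l$ are connected, because the loss is convex in $p$. Therefore $\tilde l\ge(1-o(1))B_n^2$ outside this region.

Let $\omega=L\tilde\tau\kappa^{1/L}$, and pass to a subsequence with $\omega\to\omega_0\in[0,\infty]$. If $\omega_0=0$, the proof of Theorem \ref{thm:main} applies, with these two estimates in place of pinning. So assume $\omega_0>0$. Put
\[
\chi_\omega(s)=\min_{x\ge0}\big[(s-x)^2+\omega x^{2/L}\big],\qquad
\chi_\infty(s)=s^2,\qquad
\Psi_\omega(M)=\tr\chi_\omega(M^{1/2}).
\]
The minimum is attained in $[0,s]$. Each $\chi_\omega$ is continuous, unbounded and positive for $s>0$. It is strictly increasing, since $\chi_\omega(qs)\le q^{2/L}\chi_\omega(s)$ for $0\le q<1$. Hence $\Psi_{\omega_0}$ is strictly monotone. Also $\chi_\omega\to\chi_{\omega_0}$ locally uniformly.

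\emph{Upper bound.} Fix a one-hidden-layer network $\psi$ with values in $H$, and put $d_i=v_{\bar y_i}-\psi(u_i)$. In each eigendirection of $\hat M(d)$, with eigenvalue $s^2>0$, multiply the component of $d_i$ by $x/s$, where $x$ attains $\chi_\omega(s)$. Call the resulting bounded vectors $r_i$. Lemma \ref{lem:cost}(b) and \eqref{eq:quad} give
\[
J\le(1+o(1))\Psi_\omega(\hat M(d))+O(\tilde\tau).
\]
Letting $\psi$ approach $\Pi\bar\eta$ in $L^2$ yields $\limsup J\le\Psi_{\omega_0}(M^\star)$. In particular, $\|\theta\|^2=O(1/\tilde\tau)=O(\kappa^{1/L})$.

\emph{Lower bound.} Since $J$ is bounded, all but $o(n)$ indices satisfy $\|\Pi f_\theta(x_i)-v_{\bar y_i}\|\le B_n$. For these indices, now let $r_i$ be the residual of $\theta$ and let $d_i=v_{\bar y_i}-\phi_\theta(u_i)$. For the others, set both to zero. By Lemma \ref{lem:cost}(a) and \eqref{eq:quad},
\[
J\ge(1-o(1))\Big[\frac1n\sum_i\|d_i-r_i\|^2+\omega\Phi(\hat M(r))\Big]\ge(1-o(1))\Psi_\omega(\hat M(d)).
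\]
The last step uses Mirsky's inequality $\|A-A'\|_F^2\ge\sum_j(s_j(A)-s_j(A'))^2$.

Thus $\hat M(d)$ is bounded, and any limit $M$ of it has $\Psi_{\omega_0}(M)\le\Psi_{\omega_0}(M^\star)$. Lemma \ref{lem:limit}, applied to the $d_i$, gives \eqref{eq:final}. Strict monotonicity again forces $Z=\Pi Q$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:line}}
\begin{proof}
Adding the constraint of label $k$ against $j$ to that of label $j$ against $k$ shows that every feasible family satisfies
\begin{equation}\label{eq:pair}
\langle r^y_k-r^y_j,\,e_k-e_j\rangle\ge2\qquad(j\ne k).
\end{equation}

\emph{Step 1: families of rank one.} Suppose $r^y_k=s^y_kw$ for a unit vector $w\in H$. By \eqref{eq:pair}, the entries of $w$ are distinct. Relabel the classes so that $\gamma_i=w_{i+1}-w_i>0$. Then $s^y_{i+1}-s^y_i\ge2/\gamma_i$. Let $s\in H$ have increments exactly $2/\gamma_i$. For each $y$,
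\[
\sum_k\pi^y_k(s^y_k)^2\ge\sum_{j<k}\pi^y_j\pi^y_k(s^y_k-s^y_j)^2\ge\sum_{j<k}\pi^y_j\pi^y_k(s_k-s_j)^2
=(a-a^2)s_y^2+\frac{1-a}{C}\|s\|^2 .
\]
Equality holds only if $s^y_k=s_k-as_y$ for all $k$. Averaging over $y$ gives $\tr M(r)\ge(1-a^2)\|s\|^2/C$. Two applications of the Cauchy--Schwarz inequality give
\[
\|s\|\ge\langle s,w\rangle=\frac1C\sum_{j<k}\Big(\sum_{i=j}^{k-1}\frac2{\gamma_i}\Big)\Big(\sum_{i=j}^{k-1}\gamma_i\Big)\ge\frac2C\sum_{j<k}(k-j)^2=2\|c\|^2 .
\]
Hence $\tr M(r)\ge\Lambda$. Equality requires all the $\gamma_i$ to be equal. Then $w=c/\|c\|$ and $s=2\|c\|c$, so $r$ is a line code.

For a line code, \eqref{eq:pair} is an equality for neighboring classes. Both constraints behind it are then tight. This determines every difference $z^y_{i+1}-z^y_i$, and hence $z^y$.

\emph{Step 2: the rank is one.} Let $r$ be feasible with $\Phi(M(r))\le\Lambda^{1/L}$. Let $\mu$ be the largest eigenvalue of $M(r)$, let $w$ be a corresponding unit eigenvector, and let $\nu$ be the sum of the other eigenvalues. By subadditivity of the $L$-th root,
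\begin{equation}\label{eq:munu}
\mu^{1/L}+\nu^{1/L}\le\Lambda^{1/L}.
\end{equation}
Put $\beta=1-a$, so that $\pi^y_k\ge\beta/C$. Since $\|c\|^2\le C^3/12$ and $1-a^2\le2\beta$,
\[
\Lambda\le\beta C^5/18 .
\]
By \eqref{eq:pair}, the squared components of $r^y_1$ and $r^y_2$ along $(e_1-e_2)/\sqrt2$ sum to at least $1$. Hence $\mu\ge\beta/C\ge\Lambda C^{-6}$. Now \eqref{eq:munu} gives
\[
(\nu/\Lambda)^{1/L}\le1-C^{-6/L}\le\frac{6\ln C}{L}\le\frac12,
\qquad\text{so}\qquad
\nu\le2^{-L}\Lambda\le C^{-8}\Lambda .
\]
Let $x=(2C^2\nu/\beta)^{1/2}$. The bound on $\Lambda$ gives
\begin{equation}\label{eq:x}
9x^2\le C^7\nu/\Lambda\le1 .
\end{equation}

Each pair $(y,k)$ has weight at least $\beta/C^2$ in $M(r)$. So the component of $r^y_k$ orthogonal to $w$ has norm at most $x/\sqrt2$, and removing it changes each margin by at most $x$. Remove these components, and divide all residuals and all $z^y$ by $1-x$. The result is a feasible family of rank one with trace $\mu/(1-x)^2$. By Step 1, $\mu\ge(1-x)^2\Lambda$. Using \eqref{eq:munu} again, together with $x\le1/3$,
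\[
(\nu/\Lambda)^{1/L}\le1-(1-x)^{2/L}\le\frac2L\ln\frac1{1-x}\le\frac{3x}{L}.
\]
On the other hand, \eqref{eq:x} gives
\[
(\nu/\Lambda)^{1/L}\ge(3x)^{2/L}C^{-7/L}\ge3x\,e^{-7/12}.
\]
Since $L\ge2>e^{7/12}$, the two bounds force $x=0$. Thus $r$ has rank one and $\tr M(r)\le\Lambda$. Step 1 completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:zero}}
\begin{proof}
We first pass from weak weight decay to margin constraints, adapting the argument of \cite{wei}. Put $\omega=\tau\kappa^{1/L}\to0$ and $\Gamma=\ln(1/\omega)\to\infty$.

Since $Y$ is a function of $U$, we can apply Lemma \ref{lem:upper} to a line code. It gives $\theta^\circ$ with $f_{\theta^\circ}(x_i)\in\calP_{\bar y_i}$ for all $i$ and $\|\theta^\circ\|^2\le L\kappa^{1/L}(\Lambda^{1/L}+o(1))$. This includes the clean case, where $a=1$ and $\Lambda=0$. By \eqref{eq:tails}, the network $\Gamma^{1/L}\theta^\circ$ has loss at most $b_2Ce^{-\Gamma}=b_2C\omega$ on each example. The minimum of \eqref{eq:obj} is therefore at most
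\begin{equation}\label{eq:val}
L\omega\Gamma^{2/L}(\Lambda^{1/L}+o(1)).
\end{equation}
Put $\theta=\Gamma^{-1/L}\hat\theta$. Then $\|\theta\|^2\le L\kappa^{1/L}(\Lambda^{1/L}+o(1))$.

Fix $0<\epsilon<1$. If $f_\theta$ has margin less than $1-\epsilon$ on an example, then the loss of $\hat\theta$ there is at least
\[
\frac{b_1}{1+e^{(1-\epsilon)\Gamma}}\ge\frac{b_1}2\,\omega^{1-\epsilon}.
\]
By \eqref{eq:val}, the fraction of such examples is $O(\omega^\epsilon\Gamma^{2/L})\to0$. So there is $\epsilon_n\to0$ such that all but $o(n)$ margins are at least $1-\epsilon_n$.

Let $r_i$ be the residuals of $\theta$, and put $r'_i=r_i+\epsilon_nv_{\bar y_i}$. Then $\phi_\theta(u_i)+r'_i\in\calP_{\bar y_i}$ for all but $o(n)$ indices. By Lemma \ref{lem:cost}(a),
\[
\Phi(\hat M(r'))\le\Lambda^{1/L}+o(1).
\]

(a) Here $\hat M(r')\to0$. Lemma \ref{lem:ulln} gives $\E\min\{\dist(\Pi f_\theta(X),\calP_Y),1\}^2\to0$, so the accuracy tends to $1$.

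(b) Apply Lemma \ref{lem:limit} to $r'$, with $\calT_k=\calP_k$. The vector $Q$ is uniform on the distinct points $\pi^1,\dots,\pi^C$. All $R_k$ are square integrable, because $Q_k\ge(1-a)/C$. So is $Z$, because $\|Z\|\le\sqrt{2C}\max_k\|R_k\|$.

By convexity of the sets $\calP_k$, the family $r^y_k=\E[R_k\mid Q=\pi^y]$ is feasible. Moreover,
\[
M(r)+\frac1C\sum_{y,k}\pi^y_k\operatorname{Cov}(R_k\mid Q=\pi^y)\preceq M,\qquad\Phi(M)\le\Lambda^{1/L}.
\]
By Lemma \ref{lem:line}, $r$ is a line code, and so $\Phi(M(r))=\Lambda^{1/L}$. Strict monotonicity forces all the covariances to vanish. On $\{Q=\pi^y\}$ we thus have $Z+r^y_k\in\calP_k$ for all $k$. The uniqueness in Lemma \ref{lem:line} gives $Z=z^y$.

Consequently $(Y,\Pi f_\theta(X))$ converges in law to $(Y,z^Y)$. By \eqref{eq:line}, entry $y$ of $z^y$ is a largest entry exactly when $(1-a)|c_y|\le1/2$. It is the only largest entry exactly when this inequality is strict. The portmanteau theorem gives
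\[
k_-/C\le\liminf\Acc(\hat\theta)\le\limsup\Acc(\hat\theta)\le k_+/C .
\]
The order of the classes may depend on the subsequence, but $k_-$ and $k_+$ do not. This proves the theorem.
\end{proof}

\end{document}
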